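# Limits of Data-Driven Privacy-Preserving Data Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a release mechanism learned from samples can approach the optimal tradeoff between mutual information leakage and distortion for every data distribution. We consider real-valued sensitive and useful attributes $(X,Y)$ with $\mathbb E Y^2\le1$, mean squared error, and mechanisms that observe either $Y$ or $(X,Y)$. The answer is no. Any learner that is asymptotically optimal whenever the density ratio of $(X,Y)$ is bounded has leakage tending to infinity, along a sequence of sample sizes, on one fixed distribution with a smooth density and normal marginals. We also locate the boundary: a consistent learner exists for all distributions with finite $f$-information if and only if $f$ grows at least as fast as $u\log u$. In contrast, the optimal leakage can always be estimated, and it can always be attained up to any fixed positive slack.

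## I. Introduction

This paper concerns the design of privacy-preserving mechanisms from training data. A data holder wants to publish a release $Z$ that approximates a useful attribute $Y$ and reveals little about a sensitive attribute $X$. In the framework of [1]–[3], the best mechanism minimizes $I(X;Z)$ subject to a distortion budget, and it depends on the joint distribution of $(X,Y)$.

Tripathy, Wang, and Ishwar [4] proposed Privacy-Preserving Adversarial Networks (PPAN), which replace knowledge of this distribution by samples. Their aim is to approach the optimal tradeoff without a model, for continuous as well as discrete attributes. Their experiments come close to the optimal curves for Gaussian data under squared error. It is natural to hope that with enough data and large enough networks the same would hold for every distribution, as it does in nonparametric regression [5].

We show that no method has this property, whatever its architecture or computing power. The obstacle comes from optimality itself. A nearly optimal mechanism must publish the fine details of $Y$ whenever they appear unrelated to $X$, since they lower the distortion at no cost in leakage. No finite sample can exclude that these details are determined by still finer details of $X$. We arrange for this mistake to recur infinitely often on a single distribution.

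### A. Related Work

Adversarial training of privacy mechanisms was proposed independently in [6]. For finite alphabets, design from an estimated distribution is studied in [7], and [8] bounds the estimation error of mutual information. Diaz et al. [9] prove consistency of empirically optimal mechanisms on finite alphabets for several leakage measures. For continuous data with $X=Y$, Harrison and Kontoyiannis [10] show that the optimal value, which is the rate-distortion function, can be estimated consistently under squared error. Our positive results use a semicontinuity argument of a similar kind.

The closest negative results concern certification. Distribution-free confidence bounds on mutual information are severely limited [11], [12]. Gitiaux and Rangwala [13] show that fairness of a representation cannot be certified uniformly when it retains infinite $\chi^2$-information about its input. In these results the hard distribution may change with the sample size, so they do not exclude convergence on each fixed distribution. Our examples exclude it. Impossibility theorems of this stronger type are known for distribution estimation [14] and lossless coding [15]. We know of none for privacy mechanisms.

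We borrow several ideas. For discrete data and mutual information utility, an optimal full data release together with $X$ determines $Y$; see [16, Lemma 8], which follows [17]. Our Lemma 2 is an approximate version for squared error that covers both observation models. Hiding dependence in random labels of small cells, or in late digits, appears in [12], [13], [18]. Limiting the information that a release carries about its input is the idea of the information bottleneck [19], and is used for generalization in [13].

### B. Contributions and Paper Outline

Section II sets up the problem for scalar attributes and squared error. Section III gives two counterexamples for any learner that is asymptotically optimal on well-behaved models. In the first, releases become linkable to the sensitive attribute with probability tending to one. The second has a smooth density, which can be arbitrarily close to a Gaussian density in total variation. Section IV gives the matching positive results and the exact threshold among $f$-information classes. Proofs are in the Appendix.

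## II. Problem Formulation and Learning Methods

### A. Privacy-Utility Tradeoff

A *model* $P$ is a law of $(X,Y)$ on $\mathbb R^2$ with $\mathbb EY^2\le1$. As in [4], the observation is either $W=Y$ (useful data only) or $W=(X,Y)$ (full data). **Every result below holds in both cases.** A *mechanism* $M$ is a Markov kernel from $W$ to a release $Z\in\mathbb R$. Write

$$\ell_P(M)=I(X;Z),\qquad d_P(M)=\mathbb E(Y-Z)^2,\qquad L_P(\delta)=\inf\{\ell_P(M):d_P(M)\le\delta\}.$$

Logarithms are natural. The function $L_P$ is convex and $L_P(1)=0$. Adding Gaussian noise of variance $\delta$ to $Y$ shows that

$$L_P(\delta)\le\tfrac12\log(1+1/\delta).\tag{1}$$

If $P\ll P_X\otimes P_Y$, its *density ratio* is $r=dP/d(P_X\otimes P_Y)$. For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended to $0$ by its limit, the *$f$-information* is

$$I_f(P)=\int f(r)\,d(P_X\otimes P_Y).$$

We put $I_f(P)=\infty$ if there is no density ratio. The choice $f(u)=u\log u$ gives $I(X;Y)$.

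Let $\mathcal D$ be the set of models that have a density and standard normal marginals. It is a complete metric space under the total variation distance $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. A model in $\mathcal D$ is *regular* if $r$ is $C^\infty$, bounded, and bounded away from zero.

### B. Learning Under an Unknown Model

Let $T_n$ consist of $n$ independent pairs drawn from $P$ and an independent random seed. A *learner* maps $T_n$ measurably to a mechanism $M_n$. The mechanism is evaluated on a fresh pair with $T_n$ held fixed, so $\ell_P(M_n)$ and $d_P(M_n)$ are random variables.

Fix a budget $\delta\in(0,1)$. The learner is *consistent at $P$* if, for every $s>0$,

$$\Pr\big[d_P(M_n)\le\delta+s,\ \ \ell_P(M_n)\le L_P(\delta)+s\big]\to1.$$

It *blows up at $P$* if there is a deterministic sequence $n_t\to\infty$ along which $\ell_P(M_{n_t})\to\infty$ almost surely. By (1), a learner that blows up at $P$ is not consistent there.

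Our negative results only require that the learner approach the optimal curve somewhere. Define

$$\operatorname{gap}_P(M)=d_P(M)-\inf\{d_P(M'):\ell_P(M')\le\ell_P(M)\}.$$

The learner is *efficient at $P$* if $\operatorname{gap}_P(M_n)\to0$ in probability.

The population objective of PPAN is, up to a constant, $\ell_P+\lambda d_P$ with $\lambda>0$. A mechanism within $s$ of its infimum has gap at most $s/\lambda$. Hence a learner that asymptotically minimizes this objective is efficient. The same holds for the budget formulation.

**Lemma 1.** *If $P$ has standard normal marginals and $(\mathbb E XY)^2>\delta$, then a learner that is consistent at $P$ is efficient at $P$.*

### C. A Quantized Learner

Let $[u]_j=\operatorname{sign}(u)\min\{j,\,2^{-j}\lfloor2^j|u|\rfloor\}$, applied coordinatewise to pairs, and let $\mathcal G_j\subset\mathbb R$ be its finite range. Put $j=\lceil\log\log(n+2)\rceil$ and fix $\eta\in[0,1/2]$. The *quantized learner* outputs a stochastic matrix from the values of $[W]_j$ to $\mathcal G_j$ that attains

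$$v_n=\min\Big\{\hat I([X]_j;Z)+\eta\,\hat I([W]_j;Z)\ :\ \hat{\mathbb E}([Y]_j-Z)^2\le\delta\Big\}.\tag{2}$$

Hats refer to the empirical distribution. This is a convex program, and $Z=[Y]_j$ is feasible. For $\eta=0$ it is the budget form of the finite-alphabet PPAN game, solved exactly on quantized data.

## III. Models with Unbounded Leakage

**Proposition 1 (Linkable releases).** *Let $\rho<1$. Suppose a learner is efficient at every model with standard normal marginals, bounded density ratio, and $\mathbb EXY>\rho$. Then there are a model $P$, in which $X$ and $Y=g(X)$ are standard normal, and sample sizes $n_t\to\infty$, such that the releases of $M_{n_t}$ satisfy*

$$\mathrm{TV}(P_{XZ},\,P_X\otimes P_Z)\to1\quad\text{and}\quad I(X;Z)\to\infty\qquad\text{almost surely.}$$

*For this model, $L_P(\delta)=\frac12\log(1/\delta)$.*

By Lemma 1 with $\rho=\sqrt\delta$, this applies to every learner that is consistent on models with bounded density ratio. For example, at $\delta=0.99$ the optimal leakage is below $0.006$ nats. Yet an attacker who knows the model and the learned mechanism can decide, with vanishing error, whether a given release and a given sensitive value come from the same record. The proof is in Appendix B.

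This model is singular. The next result shows that assuming a smooth density does not prevent unbounded leakage.

**Proposition 2 (Smooth models).** *Let $\mathcal O\subset\mathcal D$ be nonempty and open, and suppose a learner is efficient at every regular model in $\mathcal O$.*

*(a) If $\liminf_{u\to\infty}f(u)/(u\log u)=0$, then the learner blows up at some $P^*\in\mathcal O$ that has a strictly positive $C^\infty$ density and satisfies $I_f(P^*)<\infty$.*

*(b) The learner blows up on a dense $G_\delta$ subset of $\mathcal O$.*

For instance, $\mathcal O$ may be an arbitrarily small ball around the Gaussian model with correlation $0.85$ used in [4]. Part (b) says that failure in that ball is typical in the sense of Baire category. The proof is in Appendix C.

## IV. Attainable Guarantees and the Exact Threshold

**Proposition 3 (Quantized learner).** *For every model $P$ and $\delta\in(0,1)$, the learner (2) satisfies the following almost surely.*

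*(a) $\limsup_n d_P(M_n)\le\delta$.*

*(b) If $\eta=0$, then $v_n\to L_P(\delta)$. If also $I(X;Y)<\infty$, then $\ell_P(M_n)\to L_P(\delta)$.*

*(c) If $\eta\in(0,1/2]$, then*

$$\limsup_n\ell_P(M_n)\le L_P(\delta)+\tfrac32\,\eta\log\Big(1+\frac1{\eta\delta}\Big).$$

The proof is in Appendix D. Two consequences follow by comparison with Section III.

First, the learner with $\eta=0$ is consistent on models with bounded density ratio, so it blows up at some smooth model. On that same model its training value converges to the true optimum. Agreement between the trained adversary's estimate of leakage and the optimal curve therefore does not imply privacy, even in the limit.

Second, the slack in (c) tends to zero with $\eta$ and does not depend on $P$. Every positive bound on the asymptotic excess leakage can thus be guaranteed for all models at once. Demanding zero excess, even only on regular models, makes the excess infinite on others.

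**Proposition 4 (Threshold).** *Fix $\delta\in(0,1)$ and a convex $f$ with $f(1)=0$. Some learner is consistent at every model with $I_f(P)<\infty$ if and only if*

$$\liminf_{u\to\infty}\frac{f(u)}{u\log u}>0.$$

The assumption $I(X;Y)<\infty$ in Proposition 3 therefore cannot be relaxed to any weaker $f$-information condition, by any method. The proof is in Appendix E.

## V. Conclusion

For scalar attributes and squared error, we have determined how far the model-agnostic goal of PPAN can be reached asymptotically. The optimal tradeoff is attainable when $I(X;Y)$ is finite, and no weaker $f$-information condition suffices. Without that assumption, a fixed penalty on $I(W;Z)$ comes arbitrarily close. Our positive results concern exact solutions of (2). They give no convergence rates and do not analyze gradient training.

## Appendix: Proofs of Propositions

### A. Preliminaries

We use four standard facts.

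- **(F1)** Relative entropy on $\mathbb R^d$ is jointly lower semicontinuous under weak convergence [20]. Hence so is mutual information.
- **(F2)** $I([X]_l;Z)\uparrow I(X;Z)$ as $l\to\infty$, since the quantizers are nested and generate the Borel sets [21].
- **(F3)** By data processing, $I(X;Z)\ge P_{XZ}(E)\log\frac1{(P_X\otimes P_Z)(E)}-\log2$ for every measurable $E$.
- **(F4)** Two laws on $N\ge2$ points at $L^1$ distance at most $\nu\le1/2$ have entropies within $\nu\log(N/\nu)$ of each other [22].

*Proof of Lemma 1.* Put $c=|\mathbb EXY|-\sqrt\delta>0$. A release with distortion at most $\delta$ has $|\mathbb EXZ|\ge c$ and $\mathbb EZ^2\le4$. The best linear estimate of $X$ from $Z$ therefore has mean squared error at most $1-c^2/4$. Since $X$ is standard normal,

$$L:=L_P(\delta)\ge-\tfrac12\log(1-c^2/4)>0.$$

Suppose $d_P(M)\le\delta+s$ and $\ell_P(M)\le L+s$. Let $M'$ have no more leakage than $M$ and distortion $d'<\delta$. Convexity and $L_P(1)=0$ give

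$$L\le\frac{1-\delta}{1-d'}(L+s)\le\big(1-(\delta-d')\big)(L+s).$$

Thus $\delta-d'\le s/L$, and $\operatorname{gap}_P(M)\le s+s/L$. ∎

Call an interval $J$ *flat* for $P$ if $\Pr[Y\in J]>0$ and $X,Y$ are independent given $Y\in J$. On such an interval, an efficient learner must allow $Y$ to be decoded.

**Lemma 2.** *Suppose a learner is efficient at $P$ and $J$ is flat for $P$. Let $Z$ be the output of $M_n$ on a fresh pair $(X,Y)$. There are measurable functions $m_n$ such that*

$$\mathbb E\big[\,|Y-m_n(T_n,X,Z)|\,\mathbf 1\{Y\in J\}\big]\to0.$$

*Proof.* Let $S=(X,Z)$ for full data and $S=Z$ for useful data only. Let $m_n$ be the smallest conditional median of $Y$ given $(T_n,S)$ and $Y\in J$. Hold $T_n$ fixed and put

$$\mu=\mathbb E\big[|Y-m_n|\mathbf 1\{Y\in J\}\big].$$

A median minimizes mean absolute deviation, so $\mu\le\mathbb E|Y|\le1$. We claim that $\mu^2\le\operatorname{gap}_P(M_n)$. We may assume $d_P(M_n)<\infty$.

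Define $B\in\{-1,1\}$ as follows. If $Y\in J$, let $B$ be the sign of $Y-m_n$, with ties randomized so that $\mathbb E[B\mid S,Y\in J]=0$. Otherwise let $B$ be a fresh fair sign. The mechanism can generate $B$ from $(W,Z)$. Moreover,

$$\mathbb E\big[B\mid X,Z,\mathbf 1\{Y\in J\}\big]=0.\tag{3}$$

For full data this holds by construction. For useful data only, it holds because flatness makes $X$ independent of $(Y,Z,B)$ given $Y\in J$.

By (3), $B$ is independent of $(X,Z)$. The release $Z'=Z+\mu B$ therefore has $I(X;Z')\le I(X;Z)$. Also by (3),

$$\mathbb E[(Y-Z)B]=\mathbb E\big[(Y-m_n)B\,\mathbf 1\{Y\in J\}\big]=\mu.$$

Hence $\mathbb E(Y-Z')^2=d_P(M_n)-\mu^2$, which proves the claim. Efficiency gives $\mu\to0$ in probability. Since $\mu\le1$, its mean over $T_n$ tends to zero. ∎

### B. Proof of Proposition 1

*Construction.* Let $\Phi$ be the standard normal distribution function and $X\sim\mathcal N(0,1)$. The binary digits $x_1,x_2,\dots$ of $\Phi(X)$ are independent fair bits. We specify the digits $y_1,y_2,\dots$ of $\Phi(Y)$.

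For $t\le t_0$, set $y_t=x_t$ and $l_t=t$. For $t>t_0$, set

$$y_t=x_{l_t}\oplus\xi_t(x_1,\dots,x_{l_t-1}),\tag{4}$$

where $l_t$ is strictly increasing and each $\xi_t$ is a Boolean table. Let $P_\infty$ be the resulting model, in which $Y=g(X)$. For $t\ge t_0$, let $P_t$ use these rules for the first $t$ digits and fresh fair bits for the rest.

The bit $x_{l_t}$ is independent of $x_1,\dots,x_{l_t-1}$, which determine $y_1,\dots,y_{t-1}$. So $Y$ is standard normal in all these models, for every choice of tables.

If $K$ denotes the first $t_0$ digits, then $\mathbb E[X|K]=\mathbb E[Y|K]$, and so $\|X-Y\|_2\le2\|X-\mathbb E[X|K]\|_2$. This bound tends to zero as $t_0\to\infty$. Fix $t_0$ large enough that $\mathbb EXY>\rho$ in all these models.

Under $P_t$ the density ratio is at most $2^t$, so the learner is efficient. Each of the $2^t$ intervals specified by $(y_1,\dots,y_t)$ is flat, and $X$ determines which one contains $Y$. Applying Lemma 2 to each interval gives a decoder with $\mathbb E|Y-m_n(T_n,X,Z)|\to0$.

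*Choice of scales.* Given $l_1,\dots,l_t$, there are finitely many possibilities for $P_t$. Choose $n_t\ge t$ so that each of them, with its own decoder $m=m_{n_t}$ and with $T=T_{n_t}$, satisfies

$$\Pr\big[|Y-m(T,X,Z)|>8^{-t}\big]\le4^{-t}.\tag{5}$$

Let $(X',Y')\sim P_t$ be a further independent pair. Given $(X',T,Z)$, the density of $Y'$ is at most $2^t/\sqrt{2\pi}$. Thus

$$\Pr\big[|Y'-m(T,X',Z)|\le8^{-t}\big]\le4^{-t}.\tag{6}$$

Now choose $l_{t+1}>l_t$ with $(n_t+2)^2\,2^{-l_{t+1}}\le4^{-t}$. This defines all the scales recursively.

*Random tables.* Fill all tables with independent fair bits, and condition on those with index at most $t$. Draw $n_t+2$ pairs from $P_\infty$. Except with probability at most $4^{-t}$, their $X$-values have distinct prefixes of length $l_{t+1}-1$. They then consult distinct entries of every later table, so their later $Y$-digits are independent fair bits.

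Averaged over the later tables, the joint law of these pairs is therefore within $4^{-t}$ of $P_t^{\otimes(n_t+2)}$ in total variation. Neither the learner nor $m$ depends on the later tables except through the pairs. So (5) and (6) hold for this averaged law with $2\cdot4^{-t}$ on the right.

For given tables and training data, define under $P_\infty$

$$E=\{(x,z):|g(x)-m(T,x,z)|\le8^{-t}\},\qquad e_t=P_{XZ}(E^c)+(P_X\otimes P_Z)(E).$$

We have shown that $\mathbb Ee_t\le4^{1-t}$. By Fubini's theorem, there is a choice of all the tables for which $\sum_te_t<\infty$ almost surely over the training data. Fix that choice. Then

$$\mathrm{TV}(P_{XZ},P_X\otimes P_Z)\ge1-e_t\to1,$$

and (F3) gives $I(X;Z)\to\infty$.

Finally, $Y=g(X)$ implies $I(X;Z)\ge I(Y;Z)$, with equality when $Z$ is generated from $Y$ alone. So $L_P$ is the Gaussian rate-distortion function $\frac12\log(1/\delta)$. ∎

### C. Proof of Proposition 2

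Write $\gamma$ for the standard normal law. Subtracting a multiple of $u-1$ from $f$ changes neither $I_f$ nor the hypothesis. We may therefore assume $f\ge0$, so that $f$ is nondecreasing on $[1,\infty)$.

*Step 1: A regular model with flat tails.* Take a model in $\mathcal O$ and replace $(X,Y)$ by $\sqrt{1-s^2}\,(X,Y)+s(N_1,N_2)$, with independent standard normal $N_1,N_2$. For small $s>0$ this gives a model $G\in\mathcal O$ with a smooth density ratio $r_G$.

Let $\chi$ be smooth and compactly supported, with $\chi\ge0$ and $\max\chi<1$. Define

$$\tilde r(x,y)=\chi(x)\chi(y)r_G(x,y),\qquad \alpha(x)=1-\int\tilde r\,\gamma(dy),\qquad \alpha'(y)=1-\int\tilde r\,\gamma(dx),$$

$$r_0(x,y)=\tilde r(x,y)+\frac{\alpha(x)\alpha'(y)}{\int\alpha\,d\gamma}.$$

The functions $\alpha,\alpha'$ are smooth, lie in $[1-\max\chi,1]$, and have the same integral. So $r_0$ is the density ratio of a regular model $P_0$, and $\mathrm{TV}(P_0,G)\le\int\alpha\,d\gamma$. Taking $\chi$ close to $1$ on a large interval ensures $P_0\in\mathcal O$.

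Fix constants with $0<2\theta\le r_0\le C$. For $y$ beyond some $y_0$, the ratio $r_0(x,y)$ does not depend on $y$. Hence every interval $(y_0+t,y_0+t+1)$, $t\ge1$, is flat.

*Step 2: One perturbation.* Let $t\ge1$, $\beta=2^{-t}$, $\tau>0$, and $J=(y_0+t,y_0+t+1)$. Let $P\in\mathcal O$ be regular, with density ratio $r\ge\theta$ equal to $r_0$ on $\mathbb R\times J$. We construct a regular $P'$ whose ratio is at least $\theta$ and equals $r$ outside $\mathbb R\times J$, and an integer $n\ge t$, such that

$$\mathrm{TV}(P',P)\le\tau,\qquad I_f(P')\le I_f(P)+\beta,\tag{7}$$

$$\Pr\nolimits_{P'}\big[\ell_{P'}(M_n)>t\big]>1-\beta.\tag{8}$$

We choose integers $k$, $n$, and $N$, in that order. For large $k$, there is a bounded interval $A$ with

$$\varepsilon:=\frac{\theta\gamma(A)\gamma(J)}4=\frac{4(t+1)}{\log k}.$$

Split $J$ into intervals $J_a$, $a\in\mathbb Z_k$, of equal $\gamma$-measure. Split $A$ into intervals $A_{i,c}$, with $1\le i\le N$ and $c\in\mathbb Z_k$, of equal $\gamma$-measure.

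Choose smooth $[0,1]$-valued functions $\psi_a$ and $\varphi_{i,c}$, compactly supported in the interiors of $J_a$ and $A_{i,c}$ respectively. Let each have $\gamma$-integral equal to half the measure of its interval. The $\psi_a$ do not depend on $N$. For $\xi\in\mathbb Z_k^N$, set

$$r_\xi(x,y)=r(x,y)+\theta\sum_{i,c}\varphi_{i,c}(x)\Big(k\,\psi_{c+\xi_i}(y)-\sum_a\psi_a(y)\Big).$$

The added term integrates to zero in each variable, and $r_\xi\ge\theta$. So $r_\xi$ defines a regular model $P_\xi$.

These models have the mixture form

$$P=(1-\varepsilon)R+\varepsilon Q,\qquad P_\xi=(1-\varepsilon)R+\varepsilon Q_\xi,$$

with a common probability law $R$. Under $Q$, we pick $(i,c,a)$ uniformly and draw $X$ and $Y$ independently from the laws proportional to $\varphi_{i,c}\gamma$ and $\psi_a\gamma$. The law $Q_\xi$ is the same except that $a=c+\xi_i$.

*Choice of $k$.* We have $\mathrm{TV}(P_\xi,P)\le\varepsilon$. On $A\times J$, the ratio $r_\xi$ lies in $[\theta,C]$ except on at most a fraction $1/k$ of the measure, where it lies in $[\theta,C+\theta k]$. With $F=\max_{[\theta,C]}f$, it follows that

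$$I_f(P_\xi)-I_f(P)\le\frac{16(t+1)}{\theta}\left(\frac F{\log k}+\frac{f(C+\theta k)}{k\log k}\right).$$

Take $k=\lfloor(u-C)/\theta\rfloor$ along a sequence $u\to\infty$ with $f(u)/(u\log u)\to0$. By monotonicity of $f$, the right side tends to zero. We can thus fix $k>16/\beta^2$ so that (7) holds for all $N$ and $\xi$.

*Choice of $n$.* Let $m_n$ be given by Lemma 2 for $P$ and $J$. There is $\kappa>0$ such that the support of each $\psi_a$ is at distance at least $\kappa$ from the complement of $J_a$. Draw the training data from $P$ and the fresh pair from $Q$. Since $\varepsilon Q\le P$,

$$\Pr[m_n(T_n,X,Z)\notin J_a]\le\frac{\mathbb E_P\big[|Y-m_n|\mathbf 1\{Y\in J\}\big]}{\varepsilon\kappa}.\tag{9}$$

The right side does not depend on $N$. Fix $n\ge t$ making it at most $\beta/8$.

*Choice of $N$.* Take $(n+1)^2/N\le\min\{\beta/8,1/k\}$. Draw $\xi$ uniformly and train on $P_\xi$. Define

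$$E=\bigcup_{i,c}\big\{(x,z):x\in A_{i,c},\ m_n(T_n,x,z)\in J_{c+\xi_i}\big\}.$$

Given $(\xi,T_n)$, let $p$ be the probability that $(X,Z)\in E$ when the fresh pair comes from $Q_\xi$. Let $q=(P_X\otimes P_Z)(E)$ when the fresh pair comes from $P_\xi$.

Give each of the $n+1$ draws an independent uniform index $i$, which is used only if that draw comes from $Q_\xi$. When these indices are distinct, the labels $c+\xi_i$ are independent and uniform. The experiment defining $p$ then coincides with the one in (9). Hence

$$\mathbb E[1-p]\le\beta/8+(n+1)^2/N\le\beta/4.$$

To bound $q$, draw $X'\sim\gamma$ independently. If $X'\notin A$, then $(X',Z)\notin E$. Otherwise $X'$ lies in some $A_{i',c'}$, and $i'$ is among the $n+1$ indices with probability at most $(n+1)/N$. If it is not among them, $\xi_{i'}$ is uniform and independent of $(T_n,X',Z)$. Hence

$$\mathbb Eq\le1/k+(n+1)/N\le2/k.$$

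By Markov's inequality, both $p\ge1/2$ and $q\le k^{-1/2}$ hold with probability at least $1-\beta/2-2k^{-1/2}>1-\beta$. On this event $P_{XZ}(E)\ge\varepsilon/2$, and (F3) gives

$$\ell_{P_\xi}(M_n)\ge\frac\varepsilon4\log k-\log2=t+1-\log2>t.$$

Some fixed $\xi$ therefore satisfies (8). We take $P'=P_\xi$.

*Step 3: Condition (8) is open.* Fix $n$ and $t$, and let $P^{(m)}\to P'$ in total variation. By (F1), $\liminf_m\ell_{P^{(m)}}(M)\ge\ell_{P'}(M)$ for every mechanism $M$. Fatou's lemma gives

$$\liminf_m\Pr\nolimits_{P'}[\ell_{P^{(m)}}(M_n)>t]\ge\Pr\nolimits_{P'}[\ell_{P'}(M_n)>t].$$

Training on $P^{(m)}$ in place of $P'$ changes the probability by at most $n\,\mathrm{TV}(P^{(m)},P')$. So the set $U_{t,n}$ of models in $\mathcal D$ satisfying (8), with $\beta=2^{-t}$, is open.

*Step 4: Iteration.* Choose $\zeta_0>0$ so that the closed ball of radius $\zeta_0$ about $P_0$ lies in $\mathcal O$. For $t=1,2,\dots$, apply Step 2 to $P_{t-1}$ with $\tau=2^{-t}\min_{s<t}\zeta_s$. This gives $P_t$ and $n_t$. Then choose $\zeta_t>0$ so that the closed ball of radius $\zeta_t$ about $P_t$ lies in $U_{t,n_t}$. All the $P_t$ stay in $\mathcal O$, and each stage uses a new strip, so the induction continues.

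The sequence converges in total variation to a model $P^*\in\mathcal O\cap\bigcap_tU_{t,n_t}$. Every bounded set meets only finitely many strips, so the density ratio of $P^*$ is smooth and at least $\theta$. By (7) and Fatou's lemma, $I_f(P^*)\le I_f(P_0)+1<\infty$. By (8) and the Borel–Cantelli lemma, the learner blows up at $P^*$. This proves (a).

For (b), consider the $G_\delta$ set $\bigcap_t\bigcup_{n\ge t}U_{t,n}$. By Borel–Cantelli, the learner blows up at each of its members. The construction with $f=0$ produces a member in every nonempty open subset of $\mathcal O$. ∎

### D. Proof of Proposition 3

Define

$$V(\delta)=\inf\{I(X;Z)+\eta I(W;Z):\mathbb E(Y-Z)^2\le\delta\},$$

where terms multiplied by $\eta$ are omitted if $\eta=0$. This function is convex and, by the mechanism used in (1), finite on $(0,\infty)$. It is therefore continuous there.

*Step 1: Sampling error.* The size of $\mathcal G_j$ is polylogarithmic in $n$. By Hoeffding's inequality and Borel–Cantelli, almost surely the empirical and true laws of $([X]_j,[Y]_j)$ are eventually within $|\mathcal G_j|^2n^{-1/3}$ in $L^1$. Fix training data with this property.

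By (F4) and the bound $([Y]_j-Z)^2\le4j^2$, every empirical term in (2) is within $o(1)$ of its true value, uniformly over stochastic matrices. Since $\|Y-[Y]_j\|_2\to0$, part (a) follows. Writing $Z_n$ for the output of $M_n$, which depends on $W$ only through $[W]_j$, we also have

$$v_n=I([X]_j;Z_n)+\eta I(W;Z_n)+o(1).\tag{10}$$

*Step 2: $\limsup v_n\le V(\delta)$.* Given $s>0$, continuity of $V$ provides a mechanism with distortion strictly below $\delta$ and objective at most $V(\delta)+s$. Replacing its output $Z$ by $[Z]_l$ for large $l$ preserves both properties. Call the resulting finite-output mechanism $M^*$.

By martingale convergence, the matrices $\mathbb E[M^*(z|W)\mid[W]_j]$ converge to $M^*(z|W)$ almost surely and in $L^1$. The output law and its conditional laws given $X$ and given $W$ then converge in $L^1$. Entropy is uniformly continuous on a finite simplex, so both information terms converge. The distortion converges by dominated convergence.

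These matrices are thus eventually feasible in (2). Since $I([X]_j;Z)\le I(X;Z)$, we obtain $\limsup v_n\le V(\delta)+s$.

*Step 3: Limit mechanisms.* By (a), $\mathbb EZ_n^2$ is bounded. Every subsequence therefore has a further subsequence along which $(X,Y,Z_n)$ converges in law to some $(X,Y,Z)$ and both terms in (10) converge. The law of $(X,Y)$ is fixed, so

$$\mathbb E[u(X,Y)h(Z_n)]\to\mathbb E[u(X,Y)h(Z)]\tag{11}$$

for every bounded *measurable* $u$ and bounded continuous $h$. To see this, approximate $u$ in $L^1(P)$ by bounded continuous functions.

Applying (11) to $u-\mathbb E[u|W]$ shows that $(X,Y)\leftrightarrow W\leftrightarrow Z$ is a Markov chain. So $Z$ is the output of a mechanism, and its distortion is at most $\delta$ by lower semicontinuity.

Also by (11), $([X]_l,Z_n)$ converges in law to $([X]_l,Z)$ for each fixed $l$. By (F1), $I([X]_l;Z)\le\lim I([X]_j;Z_n)$. By (F2), the same bound holds for $I(X;Z)$. Applying (F1) to $(W,Z_n)$ as well gives

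$$V(\delta)\le I(X;Z)+\eta I(W;Z)\le\lim I([X]_j;Z_n)+\lim\eta I(W;Z_n)\le V(\delta).\tag{12}$$

The subsequence was arbitrary, so $v_n\to V(\delta)$.

*Step 4: Part (b).* For $\eta=0$ we have $V=L_P$, which proves the first claim. The release $Z_n$ is generated from $([X]_j,Y)$. If $I(X;Y)<\infty$, data processing and (F2) give

$$0\le I(X;Z_n)-I([X]_j;Z_n)\le I(X;Y\mid[X]_j)=I(X;Y)-I([X]_j;Y)\to0.$$

Together with (10), this proves the second claim.

*Step 5: Part (c).* Let $\eta>0$. The middle inequality of (12) holds term by term, so equality forces $I(W;Z_n)\to I(W;Z)<\infty$ along the subsequence.

The quantity $I(Y;Z_n|X)$ is the relative entropy of $P_{XYZ_n}$ with respect to $P_{XZ_n}P_{Y|X}$. Both laws converge weakly, the second by (11) applied to $\mathbb E[u|X]$. By (F1), $\liminf I(Y;Z_n|X)\ge I(Y;Z|X)$. In both observation models $I(W;Z_n)=I(X,Y;Z_n)$, so the chain rule yields

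$$\limsup I(X;Z_n)\le I(W;Z)-I(Y;Z|X)=I(X;Z)\le V(\delta).$$

Since the subsequence was arbitrary, $\limsup_n\ell_P(M_n)\le V(\delta)$.

It remains to bound $V(\delta)$. Take any release $Z$ with distortion at most $(1-\eta)\delta$. Replace it by $\mathbb E[Y|Z]$, which has second moment at most $1$, and add independent $\mathcal N(0,\eta\delta)$ noise. The leakage does not increase, the distortion is at most $\delta$, and the information about $W$ is at most $\frac12\log(1+1/(\eta\delta))$. Hence

$$V(\delta)\le L_P((1-\eta)\delta)+\tfrac\eta2\log\big(1+\tfrac1{\eta\delta}\big).$$

By convexity, (1), and $\eta\le1/2$,

$$L_P((1-\eta)\delta)\le(1-2\eta)L_P(\delta)+2\eta L_P(\delta/2)\le L_P(\delta)+\eta\log\big(1+\tfrac1{\eta\delta}\big).$$

This proves (c). ∎

### E. Proof of Proposition 4

As in Appendix C, assume $f\ge0$. If the lower limit is positive, then $u\log u\le c_1f(u)+c_2$ for some positive constants $c_1,c_2$. Finite $I_f$ then implies finite $I(X;Y)$, and Proposition 3 with $\eta=0$ provides a consistent learner.

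Suppose the lower limit is zero, and that some learner is consistent whenever $I_f<\infty$. Let

$$\mathcal O=\{P\in\mathcal D:(\mathbb E_PXY)^2>\delta\}.$$

This set contains Gaussian models. Since $\mathbb EX^2Y^2\le3$ on $\mathcal D$, the Cauchy–Schwarz inequality gives

$$|\mathbb E_PXY-\mathbb E_QXY|\le\sqrt{12\,\mathrm{TV}(P,Q)}\qquad(P,Q\in\mathcal D),$$

so $\mathcal O$ is open. Regular models have finite $I_f$. By Lemma 1, the learner is therefore efficient at every regular model in $\mathcal O$. Proposition 2(a) gives a model with finite $I_f$ at which it blows up, contradicting consistency. ∎
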